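# Prediction bounds for total variation regularized least squares when the mock variables are real

Claude

*Autonomous unpublished manuscript*

**Abstract** The oracle inequalities of van de Geer and Ortelli for $N$th order total variation use truncated powers of lower order as "mock" variables. We ask whether the estimator adapts to discontinuous piecewise polynomials once these variables are put in the dictionary. The penalty is then total generalized variation, and the answer is no. If the signal has a jump and a kink at the same point, the prediction error is at least of order $n^{-6/7}$, for every $N\ge 2$ and every choice of the tuning parameters, even one based on the data and the signal. This rate is attained. We determine exactly which piecewise polynomials can be estimated at an almost parametric rate. We also show that penalizing the variables at one location as a group gives the rate $\log n/n$ when all breaks are discontinuities.

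## 1 Introduction

Least squares with a penalty on higher order total variation goes back to Mammen and van de Geer [1997], Steidl et al. [2006] and Kim et al. [2009], and is known as trend filtering. Guntuboyina et al. [2020] and van de Geer and Ortelli [2019] show that it estimates splines with well separated knots at the parametric rate, up to log-factors. (The published version of the latter paper, Ortelli and van de Geer [2021], treats $N\le4$.)

The proof of van de Geer and Ortelli attaches to each knot the truncated powers of all lower orders, which they call mock variables. Together with the active variables, these span all piecewise polynomials with the given breaks. The bound pays for the dimension of this space, but gives adaptation only to the splines in it. Does the estimator adapt to the whole space if the mock variables are made real?

We observe $Y=f^0+\epsilon\in\mathbb R^n$, where $\epsilon$ is standard Gaussian. Fix $N\ge2$, let $\mathcal P$ be the polynomials of degree less than $N$ on $\{1,\dots,n\}$, and let
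$$\psi_j^{(l)}(i):=\binom{i-j+l-1}{l-1}1\{i\ge j\},\qquad l=1,\dots,N .$$
Thus $\psi^{(1)}_j$ is a jump and $\psi_j^{(2)}$ is a kink. For $\lambda\in(0,\infty]^N$ and $p\in\{1,2\}$, the estimator $\hat f$ minimizes
$$\|Y-f\|_2^2+2\,\mathrm{pen}(\beta),\qquad \mathrm{pen}(\beta):=\sum_{j=1}^n\big\|(\lambda_l\beta_{l,j})_{l=1}^N\big\|_p, \tag{1}$$
over $f=P+\sum_{l,j}\beta_{l,j}\psi_j^{(l)}$ with $P\in\mathcal P$. Trend filtering is the case $\lambda_1=\dots=\lambda_{N-1}=\infty$.

For $p=1$ this is a well-known estimator. Its penalty is the infimal convolution of Chambolle and Lions [1997], which in one dimension coincides with the total generalized variation (TGV) of Bredies et al. [2010]. For $N=2$ it is also the trend filter with level shifts of Kim et al. [2009]. It was designed for piecewise smooth signals with jumps. We show that at a generic discontinuity its best possible rate is $n^{-6/7}$, however large $N$ is, and that $p=2$ removes the obstruction.

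The closest work on TGV is deterministic. Papafitsoros and Bredies [2015] and Pöschl and Scherzer [2015] compute exact solutions for $N=2$, and Iglesias and Walter [2022] describe the extreme points of the penalty. They use continuous versions of the optimality conditions in Lemma 2.1 below. We are not aware of earlier adaptive risk bounds or statistical lower bounds for TGV. The usual bound in terms of $\mathrm{pen}(\beta)$ gives $n^{-2/3}$ when there is a jump. For comparison, wavelet thresholding estimates piecewise polynomials at rate $\log^2n/n$ (Donoho and Johnstone [1994]). The case $p=2$ is a group Lasso (Yuan and Lin [2006]). Related group penalties have been used for segmentation by Rajmic et al. [2017].

Our upper bounds use the interpolating vectors of van de Geer and Ortelli [2019], which build on Candès and Fernandez-Granda [2014] and on the projection argument of Dalalyan et al. [2017]. We let the mock variables depend on the noise, which removes the log-factor from the projection argument.

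### 1.1 Organization of the paper

Section 2 gives the optimality conditions. Section 3 states the main results and explains the exponent $6/7$. Section 4 contains an oracle inequality, from which Section 5 derives the upper bounds. Section 6 proves the lower bounds and Section 7 concludes. The oracle inequality is proved in Section 8.

### 1.2 Some notation

We write $\Delta x(j):=x(j)-x(j-1)$ and $\nabla x(j):=x(j)-x(j+1)$. Intervals of indices consist of consecutive integers, $\delta_j$ is the $j$th unit vector, and $p^*$ is the exponent conjugate to $p$. Positive constants $c,C$ depend only on $N$ and on the function $F$ below, and may change from line to line. Statements involving $F$ hold for all sufficiently large $n$.

The signal is $f^0_i=F(i/n)$. The function $F$ is right-continuous and has breaks $0=\tau_0<\tau_1<\dots<\tau_s<\tau_{s+1}=1$, with $s\ge1$. On each piece it agrees with an infinitely differentiable function on $[0,1]$. We put
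$$\tau_{\min}:=\min_k(\tau_{k+1}-\tau_k),\qquad t_k:=\lceil n\tau_k\rceil,\qquad a_{k,l}:=F^{(l-1)}(\tau_k+)-F^{(l-1)}(\tau_k-).$$
Subtracting from $F$ the functions $a_{k,l}(x-\tau_k)^{l-1}1\{x\ge\tau_k\}/(l-1)!$, $l\le N$, leaves a function with Lipschitz $(N-1)$th derivative. Hence
$$f^0=\bar f+\sum_{k=1}^s\sum_{l=1}^N b_{k,l}\psi^{(l)}_{t_k},\qquad b_{k,l}=n^{-(l-1)}\big(a_{k,l}+O(1/n)\big), \tag{2}$$
where $|\Delta^m\bar f|\le Cn^{-m}$ for $m\le N$. If $F$ is piecewise polynomial of degree less than $N$, then $\bar f\in\mathcal P$.

Let $P$ be a polynomial of degree less than $N$, and let $B$ be an interval with $|B|\ge N$. Rescaling and equivalence of norms give, for $0\le m<N$ and all integers $i$,
$$|\Delta^mP(i)|\le C|B|^{-m-1/2}\big(1+\mathrm{dist}(i,B)/|B|\big)^{N-1-m}\|P1_B\|_2 . \tag{3}$$

## 2 Knots as extreme points of the summed residuals

For $v\in\mathbb R^n$ and $j\in\mathbb Z$ let $S_lv(j):=\langle v,\psi_j^{(l)}\rangle$, and let $S_0v$ be $v$ extended by zero. Then $\nabla S_lv=S_{l-1}v$. If $v\perp\mathcal P$, then $S_lv$ vanishes outside $\{l+1,\dots,n\}$.

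Fix a minimizer $(\hat P,\hat\beta)$ of (1), and write
$$\hat v:=Y-\hat f,\qquad u_l:=S_l\hat v,\qquad m_l:=\max_j|u_l(j)|.$$
We call $j$ a *knot of order $l$* if $\hat\beta_{l,j}\ne0$.

**Lemma 2.1** *We have $\hat v\perp\mathcal P$, $\|(u_l(j)/\lambda_l)_l\|_{p^*}\le1$ for all $j$, and $\langle\hat v,\hat f\rangle=\mathrm{pen}(\hat\beta)$. If $p=1$ and $j$ is a knot of order $l$ with $\sigma:=\mathrm{sign}\,\hat\beta_{l,j}$, then*
$$u_l(j)=\sigma m_l,\qquad u_{l-1}(j-1)\,u_{l-1}(j)\le0\ \ (l\ge2),\qquad \sigma u_{l-2}(j-1)\le0\ \ (l\ge3).$$

**Proof of Lemma 2.1.** The first sentence lists the KKT conditions. For $p=1$ they give $u_l(j)=\sigma\lambda_l$ at a knot, so $\sigma u_l$ is maximal there. The two inequalities are the conditions on the first and second differences at a maximum. $\square$

## 3 Regularization with the mock variables in the dictionary

In the upper bounds the tuning parameters have the form
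$$\lambda_l=K_lH^{l-1/2},\qquad l=1,\dots,N. \tag{4}$$
Here $H$ is a bandwidth, and in each theorem $K_1,\dots,K_N$ are suitable constants depending only on $N$.

**Theorem 3.1** *Let $p=1$.*

*(i) Suppose $a_{k,1}a_{k,2}\ne0$ for some $k$. Then with probability at least $1-\exp[-cn^{1/7}]$,*
$$\inf_{\lambda\in(0,\infty]^N}\|\hat f-f^0\|_2^2/n\ \ge\ c\,n^{-6/7}.$$

*(ii) If $N\ge3$, or if $F$ is piecewise linear, then $H=n^{6/7}$ gives*
$$\mathbb E\|\hat f-f^0\|_2^2/n\le Cn^{-6/7}.$$
*If $N=2$, then $H=n^{4/5}$ gives the bound $Cn^{-4/5}$ for every $F$.*

The infimum in (i) is taken for each realization of the noise. The lower bound therefore applies to every method of tuning.

Here is the reason for the exponent. Suppose $\|\hat f-f^0\|_2^2=R$. The residuals then resemble the noise on intervals of length $n/R$, which forces $m_1^2\gtrsim n/R$. By Lemma 2.1, $|u_1|$ equals $m_1$ at a jump of $\hat f$, while $u_1$ changes sign at a kink. Over a distance $h$, the vector $u_1$ can move by only about $\sqrt{Rh}$. So jumps and kinks of $\hat f$ are at least $h\asymp n/R^2$ apart. Misplacing the kink of $f^0$ by $h$ costs $h^3/n^2$, and $R\gtrsim h^3/n^2$ means $R\gtrsim n^{1/7}$. Most of the proof goes into showing that $\hat f$ cannot imitate the kink with variables of other orders.

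**Definition 3.1** *A vector $a\in\mathbb R^N$ is called* compatible *if $a_la_{l+1}=0$ for $l\le N-1$ and $a_la_{l+2}\le0$ for $l\le N-2$.*

**Theorem 3.2** *Let $p=1$ and let $F$ be piecewise polynomial of degree less than $N$.*

*(i) If $(a_{k,l})_{l=1}^N$ is compatible for every $k$, then $H=n\tau_{\min}/4$ gives*
$$\mathbb E\|\hat f-f^0\|_2^2/n\le C\log n/n.$$

*(ii) Otherwise, with probability at least $1-\exp[-cn^{1/(8N)}]$,*
$$\inf_{\lambda\in(0,\infty]^N}\|\hat f-f^0\|_2^2/n\ge n^{-1+1/(8N)} .$$

For example, with $N=3$ the estimator adapts to $(1-(x-\frac12)^2)1\{x\ge\frac12\}$, but not to $(1+(x-\frac12)^2)1\{x\ge\frac12\}$.

**Theorem 3.3** *Let $p=2$ and suppose $a_{k,1}\ne0$ for every $k$. Then $H=n^{2N/(2N+1)}$ gives*
$$\mathbb E\|\hat f-f^0\|_2^2/n\le Cn^{-2N/(2N+1)}.$$
*If $F$ is moreover piecewise polynomial of degree less than $N$, then $H=cn$, with $c$ small enough, gives the bound $C\log n/n$.*

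The rate $n^{-2N/(2N+1)}$ is the usual one for $N$th order total variation in the absence of breaks (Mammen and van de Geer [1997]). Comparing it with $n^{-6/7}$ gives the following.

**Corollary 3.1** *TGV of order $N\ge2$ can be tuned to have rate $n^{-2N/(2N+1)}$ at every piecewise smooth $F$ if and only if $N\le3$.*

## 4 An oracle inequality

For an interval $B$, let $\Pi_B$ be the orthogonal projection on $\{P1_B:P\in\mathcal P\}$. Let $[x]_B$ be the maximum of $|\sum_{i\in I}x_i|$ over the intervals $I\subset B$.

**Lemma 4.1** *There is a constant $C_0$, depending only on $N$, such that for all $x\in\mathbb R^n$ and $1\le l\le N$,*
$$|S_l(x1_B-\Pi_Bx)|\le C_0|B|^{l-1}[x]_B\,1_B .$$

**Proof of Lemma 4.1.** For $j\notin B$ the vector $\psi_j^{(l)}$ is a polynomial on $B$, so the left side vanishes at $j$. A polynomial with $\|P1_B\|_2=1$ has supremum and total variation on $B$ at most $C|B|^{-1/2}$. This follows from (3), and is trivial if $|B|<N$. Summation by parts gives $\|\Pi_Bx\|_2\le C|B|^{-1/2}[x]_B$, so $\|\Pi_Bx\|_1\le C[x]_B$. This settles $l=1$. Each further summation costs a factor $|B|$. $\square$

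**Definition 4.1** *Let $\mathcal B$ be a partition of $\{1,\dots,n\}$ into intervals, and let $B(j)$ be the interval containing $j$. A vector $v\perp\mathcal P$ is* admissible *if for all $j\in\{1,\dots,n\}$,*
$$\Big\|\Big(\big(|S_lv(j)|+|B(j)|^{l-1/2}\big)/\lambda_l\Big)_{l}\Big\|_{p^*}\le1 .$$

**Theorem 4.1** *Let $f^0\in\mathbb R^n$ be arbitrary and let $v$ be admissible. For every $f=P+\sum\beta_{l,j}\psi^{(l)}_j$,*
$$\mathbb E\|\hat f-f^0\|_2^2\le\|f-f^0\|_2^2+C|\mathcal B|+2\|v\|_2^2+2\big(\mathrm{pen}(\beta)-\langle v,f\rangle\big),$$
*where $C$ depends only on $N$.*

The proof is in Section 8. For $p=1$ the last term vanishes if the vectors $S_lv/\lambda_l$ interpolate the signs of $\beta$. At a jump with a kink we will interpolate only approximately.

## 5 Upper bounds via interpolating profiles

### 5.1 From profiles to vectors

A *profile* is a continuous map $q=(q_1,\dots,q_N):\mathbb R\to\mathbb R^N$, supported in $[-1,1]$, such that $q_1$ is absolutely continuous and $q_l'=-q_{l-1}$ for $l\ge2$. For $r\ge1$ let $\omega_r(y):=\min(|y|,1/r)$ if $|y|\le1$, and $\omega_r(y):=1$ otherwise. Put
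$$\alpha_{k,l}:=H^{l-1/2}b_{k,l}=\sqrt H\,(H/n)^{l-1}\big(a_{k,l}+O(1/n)\big).$$

**Lemma 5.1** *Let $\lambda$ be as in (4), with $H\le n\tau_{\min}/4$ sufficiently large, and let $1\le r\le\sqrt H$. Suppose the profiles $q^1,\dots,q^s$ satisfy*
$$|(q_1^k)'(y)|\le C\big(|y|^{-1/2}+r1\{|y|\le1/r\}\big)\quad\text{for } y\ne0, \tag{5}$$
$$\Big\|\Big(\big(|q^k_l(y)|+2\omega_r(y)^{l-1/2}\big)/K_l\Big)_l\Big\|_{p^*}\le1\quad\text{for all } y . \tag{6}$$
*Then*
$$\mathbb E\|\hat f-f^0\|_2^2\le C\Big(\frac nH+r+\log H\Big)+4\lambda_N\|\Delta^N\bar f\|_1+2\sum_{k=1}^s\gamma_k,$$
*where $\gamma_k:=\|(K_l\alpha_{k,l})_l\|_p-\sum_l\alpha_{k,l}q_l^k(0)$.*

**Proof of Lemma 5.1.** For each $j$ let $t_k$ be a nearest break and put $y_j:=(j-t_k)/H$. Choose $\mathcal B$ with $|B(j)|\le\max(1,H\omega_r(y_j))$. To do so, let the lengths double on moving away from $t_k$ until they reach about $H/r$, keep them there up to distance $H$, and use lengths about $H$ elsewhere. This takes $|\mathcal B|\le C(n/H+r+\log H)$ intervals.

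Let $U(j):=H^{N-1/2}\sum_kq_N^k((j-t_k)/H)$ and $v:=\nabla^NU$. Then $v\perp\mathcal P$ and $S_lv=\nabla^{N-l}U$. Hence $S_lv(j)$ is $H^{l-1/2}$ times an average of $q_l^k$ over $[y_j,y_j+N/H]$. By (5) and $r\le\sqrt H$,
$$S_lv(j)=H^{l-1/2}\big(q_l^k(y_j)+O(H^{-1/2})\big). \tag{7}$$
Moreover, $v(j)=0$ unless $|j-t_k|\le H+N$, and (5) gives
$$|v(j)|\le C(1+|j-t_k|)^{-1/2}+CrH^{-1/2}1\{|j-t_k|\le H/r+N\}.$$
So $\|v\|_2^2\le C(r+\log H)$.

By (6) and (7), the norm in Definition 4.1 is at most $1+C'H^{-1/2}$ for some constant $C'$. With $0$ in place of $v$ it is at most $1/2$, by (6) with $|y|>1$. By convexity, $(1-2C'H^{-1/2})v$ is admissible.

Apply Theorem 4.1 to this vector and $f=f^0$, represented as in (2), with $\bar f$ expanded in $\mathcal P$ and the $\psi^{(N)}_j$. The part $\bar f$ contributes at most $4\lambda_N\|\Delta^N\bar f\|_1$. By (7), the $k$th break contributes at most $2\gamma_k+CH^{-1/2}\sum_l|\alpha_{k,l}|\le2\gamma_k+C$. $\square$

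We need some building blocks. Fix a smooth $\chi$ with values in $[0,1]$, equal to $1$ on $[-\frac12,\frac12]$ and supported in $[-1,1]$. The profile *generated* by a function in position $m$ is obtained as follows. Take the function as $q_m$, and integrate $q_l'=-q_{l-1}$ with $q_l(0)=0$ for $l>m$. Multiply $q_N$ by $\chi$, and recompute the other components by differentiation.

For $m\in\{1,2\}$ we use two profiles.

- $Z^{(m)}$ is generated by $|y|^{m-1/2}$ in position $m$. It satisfies $|Z_l^{(m)}(y)|\le C|y|^{l-1/2}$ for all $l$, and $|(Z_1^{(m)})'(y)|\le C|y|^{-1/2}$.
- $A^{(m)}$ is a smooth profile supported in $[-\frac12,\frac12]$, whose $m$th component equals $1$ near $0$ and has values in $[-\frac12,1]$.

To obtain the $m$th component of $A^{(m)}$, take a narrow bump with values in $[0,1]$ that equals $1$ near $0$. Subtract a smooth function supported in $[\frac14,\frac12]$ with the same moments of order less than $N-m$. This correction can be taken uniformly small if the bump is narrow. The iterated integrals then have compact support.

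### 5.2 Proof of Theorem 3.1 (ii)

Let $r:=n/H$. Fix a break $k$ and choose $\sigma_l\in\{\pm1\}$ with $\sigma_lb_{k,l}\ge0$. Take $K_2=2$ and
$$q_l(y):=\sigma_2\Big(K_2-\frac{C_2}r\Big)A^{(2)}_l(y)+\sigma_1K_1r^{1-l}A_l^{(1)}(ry)-2\sigma_1r^{1/2-l}Z_l^{(1)}(ry),$$
with a constant $C_2$ chosen below. This is a profile and satisfies (5). We check (6) for large $r$.

For $|y|\le1/(2r)$ the first term does not contribute to $q_1$, so
$$\sigma_1q_1(y)=K_1A_1^{(1)}(ry)-2|y|^{1/2}\in\big[-K_1/2-2,\ K_1-2|y|^{1/2}\big].$$
For other $y$, $|q_1(y)|$ is bounded by a constant that does not involve $K_1$. Thus (6) holds in the first coordinate if $K_1$ is large.

For $|y|\le1$ we have $|q_2(y)|\le K_2-C_2/r+CK_1/r$ and $2\omega_r(y)^{3/2}\le2/r$. So the second coordinate is settled by taking $C_2$ large. The remaining components are bounded, and we choose $K_3,\dots,K_N$ accordingly.

Since $q_1(0)=\sigma_1K_1$ and $q_2(0)=\sigma_2K_2+O(1/r)$,
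$$\gamma_k\le C|\alpha_{k,2}|/r+C\sum_{l\ge3}|\alpha_{k,l}|\le C\sqrt n\,r^{-5/2}.$$
Moreover, $\lambda_N\|\Delta^N\bar f\|_1\le C\sqrt n\,r^{-(N-1/2)}$, and this term vanishes if $F$ is piecewise linear. Lemma 5.1 with $r=n^{1/7}$ gives the first claim, and with $r=n^{1/5}$ it gives the second. $\square$

### 5.3 Proof of Theorem 3.2 (i)

There are finitely many compatible patterns $\sigma\in\{-1,0,1\}^N$. We first construct common constants $K_l$, and a smooth profile $q$ for each pattern, such that for every $l$:

$(\mathrm P_l)$ If $\sigma_l=0$, then $\max|q_l|<K_l$. If $\sigma_l\neq0$, then $q_l(0)=\sigma_lK_l$ and $|q_l(y)|\le K_l-c\min(y^2,1)$.

Take a smooth nonnegative bump on $[-1,1]$ that equals $1-y^2$ near $0$ and is less than $1$ for $y\ne0$. Integrate it twice from $0$ and multiply by $\chi(y/T)$. For large $T$ this gives a smooth $\Phi\ge0$ of compact support with $\Phi(0)=\Phi'(0)=0$. Also $\Phi''(y)=1-y^2$ near $0$, and $-\frac12\le\Phi''(y)<1$ for $y\ne0$.

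Start from $q=0$ and treat $m=N,N-1,\dots,1$ in turn. Choose $K_m>4\max|q_m|$ for all current profiles. If $\sigma_m=0$, change nothing. Otherwise put $\Lambda:=K_m-\sigma_mq_m(0)\in[\frac34K_m,\frac54K_m]$, and add the profile generated by $\sigma_m\Lambda\Phi''(y/\eta)$ in position $m$. We claim that for small $\eta$ this establishes $(\mathrm P_m)$ and preserves $(\mathrm P_l)$ for $l>m$.

On $|y|\ge\frac12$ all components change by $O(\eta)$, which is harmless. On $|y|\le\frac12$ there are four cases.

- $l=m$. By compatibility, the earlier additions were in positions at least $m+2$. Each is quadratic near $0$ in its own position, so the old $q_m$ is constant near $0$. The new $\sigma_mq_m$ therefore equals $K_m-\Lambda(1-\Phi''(y/\eta))\ge-\frac78K_m$ on the support of $\Phi''(\cdot/\eta)$, and it is unchanged elsewhere.
- $l=m+1$. The change is $O(\eta)$, and $\sigma_{m+1}=0$.
- $l=m+2$. The change is $\sigma_m\Lambda\eta^2\Phi(y/\eta)$, which is small and supported near $0$. If $\sigma_{m+2}\ne0$, then $\sigma_{m+2}=-\sigma_m$, so the change does not increase $|q_{m+2}|$.
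- $l\ge m+3$. Since $\Phi(y)\le C|y|$, the change is $O(\eta y^2)$.

This proves the claim.

At most one $m\in\{1,2\}$ has $\sigma_m\ne0$. If there is one, subtract a small positive multiple of $\sigma_mZ^{(m)}$. This leaves $q(0)$ unchanged and changes $q_l$, $l\ge3$, by at most a small multiple of $y^2$. We now have
$$K_l-|q_l(y)|\ge c\min(|y|,1)^{l-1/2}\quad\text{for all } l\text{ and } y.$$
After multiplying the profiles and the $K_l$ by one large constant, (5) and (6) hold with $r=1$.

At the $k$th break use the pattern $\sigma_l=\mathrm{sign}\,a_{k,l}$. Only orders with $a_{k,l}=0$ contribute to $\gamma_k$, so $\gamma_k=O(\sqrt H/n)$. Lemma 5.1 finishes the proof. $\square$

### 5.4 Proof of Theorem 3.3

Let $E:=A^{(1)}-\theta Z^{(1)}$ and $\zeta:=1-E_1$. For a small constant $\theta>0$ we have $\zeta(0)=0$ and
$$\theta\min(|y|,1)^{1/2}\le\zeta(y)\le8/5 .$$
Fix a break $k$. Let $\sigma:=\mathrm{sign}\,a_{k,1}$, let $\nu$ be the unit vector in the direction of $(\alpha_{k,l})_l$, and let $\mathbf e_1:=(1,0,\dots,0)$. Let $\eta\le1/10$ be a constant to be chosen. For $H/n$ small enough, $\|\nu-\sigma\mathbf e_1\|_2\le CH/n\le\eta$.

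The profile $(\sigma\eta^{l-1}E_l(y/\eta))_l$ takes the value $\nu+O(\eta)$ at $0$. Add a linear combination of $N$ fixed smooth profiles, with coefficients $O(\eta)$, to obtain a profile $q$ with $q(0)=\nu$. Then
$$\|q(y)-\nu+\sigma\zeta(y/\eta)\mathbf e_1\|_2\le C\min(|y|,\eta)\le C\eta\,\zeta(y/\eta).$$
Since $\sigma\nu_1\ge9/10$, we have $\|\nu-\sigma x\mathbf e_1\|_2\le1-x/10$ for $x\in[0,8/5]$. So for $\eta$ small, depending only on $N$,
$$\|q(y)\|_2\le1-\zeta(y/\eta)/20\le1-\theta\min(|y|,1)^{1/2}/20 .$$
With $K_1=\dots=K_N=K$ large, the profile $Kq$ satisfies (5) and (6) with $r=1$, and $\gamma_k=0$. Lemma 5.1 gives the bound $C(n/H+\log H+H^{N-1/2}\|\Delta^N\bar f\|_1)$. Both claims follow. $\square$

## 6 Lower bounds

In this section $p=1$ and $e:=\hat f-f^0$, so that $\hat v=\epsilon-e$. Let $n^{1/(8N)}\le R\le n^{1/7}$. We work on events that depend only on $\epsilon$. On these events we suppose that
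$$\|e\|_2^2\le R\quad\text{for some }\lambda, \tag{8}$$
and derive a contradiction.

### 6.1 Gaps between knots, and the sizes of the summed residuals

**Lemma 6.1** *There is a constant $C_1$ with the following property. Let $g\in\mathbb N$ and let $J\subset\{1,\dots,n\}$ be a fixed interval with $|J|\ge C_1Rg$. On an event of probability at least $1-\exp[-R]$, (8) implies:*

*(a) $m_l\ge2^{-l}g^{l-1/2}$ for all $l$;*

*(b) $J$ contains an interval $G$ of length $g$, without knots of any order, such that $\|e1_G\|_2\le1$.*

**Proof of Lemma 6.1.** Put $M:=4N^2$ and $\kappa:=3+\sqrt M$. Call an interval of length $Mg$ *rising* if, for every $i\le Mg$, the sum of its first $i$ noise variables is within $\sqrt g$ of $\kappa i/\sqrt g$. The probability of this is at least $p_0>0$, the probability that a Brownian motion stays within distance $1$ of $x\mapsto\kappa x$ on $[0,M]$.

For $C_1$ large, $J$ contains at least $8R/p_0$ disjoint intervals of length $Mg$. By Chernoff's bound, more than $R$ of them are rising, with probability at least $1-\exp[-R]$. Under (8) one of the rising intervals, say $I$, has $\|e1_I\|_2\le1$. For $j,j'\in I$ with $j'-j\ge g$ we get
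$$u_1(j)-u_1(j')=\sum_{i=j}^{j'-1}(\epsilon_i-e_i)\ge\kappa\sqrt g-2\sqrt g-\sqrt{Mg}=\sqrt g. \tag{9}$$

The $l$th difference of $u_l$ with step $g$, started at $\min I$, is a sum of $g^{l-1}$ terms of the form (9). This proves (a).

By (9), there is no knot of order 1 at $j$ if $j\pm g\in I$. Let $j_0$ be the $(Mg/2)$th point of $I$. If $u_1(j_0)\ge0$, then $u_1(j)>0$ for all $j\le j_0-g$ in $I$. Otherwise $u_1(j)<0$ for all $j\ge j_0+g$ in $I$. Hence $I$ contains an interval $I'$ of length $(M/2-2)g\ge N^2g$ without knots of order 1, on which $u_1$ has a constant strict sign.

For $l\ge2$ we have $\nabla^{l-1}u_l=u_1$. A divided difference at $l$ integers is a convex combination of divided differences at $l$ consecutive integers in their range. So $u_l$ takes each value at most $l-1$ times on $I'$. By Lemma 2.1, $I'$ contains at most $\sum_l2(l-1)<N^2$ knots. Thus one of $N^2$ disjoint subintervals of length $g$ has no knots. $\square$

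**Lemma 6.2** *On an event of probability at least $1-\exp[-cR]$, (8) implies*
$$|u_1(j)-u_1(j')|\le2\sqrt{R|j-j'|}\quad\text{for all } j,j'\in\mathbb Z, \tag{10}$$
*and, with $\rho:=m_2/m_1$,*
$$m_l\ge c(n/R)^{l-1/2}\ \ (l\ge1),\qquad\rho\ge cnR^{-4/3},\qquad c\rho\le m_l/m_{l-1}\le n\ \ (l\ge2). \tag{11}$$

**Proof of Lemma 6.2.** With probability at least $1-2n^2\exp[-R/2]$, every interval $I$ has $|\sum_{i\in I}\epsilon_i|\le\sqrt{R|I|}$. Together with (8) this gives (10). Lemma 6.1 (a) with $J=\{1,\dots,n\}$ gives the first bound in (11).

Sum $u_1$ over $x$ consecutive points, starting at a point where $|u_1|=m_1$. By (10), $m_1\le2m_2/x+2\sqrt{Rx}$. The choice $x=\lceil(m_2^2/R)^{1/3}\rceil$ gives $m_1\le C(m_2R)^{1/3}$. Hence $\rho\ge cm_2^{2/3}R^{-1/3}\ge cnR^{-4/3}$.

The last lower bound is the Landau–Kolmogorov inequality. For $2\le l<N$, the increments of $u_l$ are at most $m_{l-1}$ in absolute value. So $u_l$ has constant sign and modulus at least $m_l/2$ on at least $m_l/(2m_{l-1})$ consecutive points. Summing gives $m_{l+1}/m_l\ge m_l/(8m_{l-1})$. Finally, $m_l\le nm_{l-1}$ by summation. $\square$

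### 6.2 Proof of Theorem 3.1 (i)

Let $t=t_k$ be a break with $a_{k,1}a_{k,2}\neq0$. Let $\eta>0$ be a small constant, on which the constants $c,C$ in the four steps below do not depend. Put
$$R:=\eta n^{1/7},\qquad h:=\lfloor n^{5/7}\rfloor,\qquad g:=\lceil n^{2/3}/\eta\rceil,\qquad w:=\lceil C_1Rg\rceil .$$
Partition $\{1,\dots,n\}$ into $\lceil n/h\rceil$ intervals $B$ of length at most $h$, and let $\Pi:=\sum_B\Pi_B$. We work on the intersection of the following events:

- the event of Lemma 6.2;
- the events of Lemma 6.1 for $J=[t-w,t)$ and $J=(t,t+w]$;
- the event $\|\Pi\epsilon\|_2^2\le2N\lceil n/h\rceil$.

The intersection has probability at least $1-\exp[-cR]$. Suppose (8) holds, and let $L:=\lfloor\rho\tau_{\min}/4\rfloor$. By (11), $L\ge c\eta^{-4/3}n^{17/21}$, and
$$\sqrt{Rh}\le C\eta\,m_1,\qquad \sqrt R\,h^{-3/2}\le C\sqrt\eta/n,\qquad w/L\le C\eta^{4/3},\qquad h/L\to0 . \tag{12}$$

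Let $\hat f_1:=\sum_j\hat\beta_{1,j}\psi_j^{(1)}$. The slopes of the estimator and of the signal, with the jumps removed, are
$$z:=\Delta(\hat f-\hat f_1)=\Delta\hat f-\hat\beta_1,\qquad z^0:=\Delta f^0-\sum_{i=1}^sb_{i,1}\delta_{t_i}.$$
By (2), $|z^0|\le C/n$ and $\Delta z^0=\sum_ib_{i,2}\delta_{t_i}+O(n^{-2})$. The first two steps show that
$$|z|\le\frac Cn,\qquad|\Delta z-\hat\beta_2|\le\frac C{nL}\qquad\text{within distance } L\text{ of each break}. \tag{13}$$
For this purpose let $\theta(j):=\max_i(1-|j-t_i|/h)_+$, and define
$$T:=m_1\|(1-\theta)\hat\beta_1\|_1+\sum_{l\ge2}m_l\|\hat\beta_l\|_1,\qquad X:=T/m_2+1/n .$$

*Step 1: (13) holds with $X$ in place of $1/n$.* On $J:=[t_i-2L,t_i+2L]$ we can write
$$\hat f-\hat f_1=Q+\sum_{l\ge2}\sum_{j\in J}\hat\beta_{l,j}\psi_j^{(l)},$$
where $Q$ is a polynomial of degree less than $N$. By (11), $m_l\ge cL^{l-2}m_2$. So for $0\le m<l$, the $m$th differences of the $l$th inner sum are bounded on $J$ by
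$$CL^{l-1-m}\|\hat\beta_l\|_1\le CL^{1-m}X.$$

On $J':=(t_i+L,t_i+2L]$ we have $\theta=0$. There the oscillation of $\hat f_1$ is at most $T/m_1\le CLX$, and that of $f^0$ is at most $CL/n$. Also $\|e\|_2\le CL^{3/2}/n$ by (12). Since $\hat f=f^0+e$, the polynomial $Q$ is within $\ell_2(J')$-distance $CL^{3/2}X$ of a constant. By (3), $|\Delta^mQ|\le CL^{1-m}X$ on $J$ for $m=1,2$. Taking first and second differences in the representation above completes the step.

*Step 2: $X\le C/n$.* Let $\tilde v:=\Pi\hat v$ and $\tilde u_l:=S_l\tilde v$. Then $\tilde v\perp\mathcal P$ and $\|\tilde v\|_2\le\|\Pi\epsilon\|_2+\sqrt R\le Cn^{1/7}$. By Lemma 4.1 and (10)–(12), for small $\eta$,
$$|\tilde u_l-u_l|\le Ch^{l-1}\sqrt{Rh}\le m_l/2 .$$
Hence $|\tilde u_l|\le2m_l$, and $\tilde u_l\hat\beta_l\ge m_l|\hat\beta_l|/2$ entrywise.

Let $\phi:=\nabla(\theta\tilde u_1)$. Then $\langle\phi,x\rangle=\langle\theta\tilde u_1,\Delta x\rangle$ for all $x\in\mathbb R^n$, and $\|\phi\|_2\le\|\tilde v\|_2+Cm_1/\sqrt h$. We test $\hat f$, $f^0$ and $e$ against $\tilde v-\phi$. By Step 1,
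$$\langle\tilde v-\phi,\hat f\rangle=\langle(1-\theta)\tilde u_1,\hat\beta_1\rangle+\sum_{l\ge2}\langle\tilde u_l,\hat\beta_l\rangle-\langle\theta\tilde u_1,z\rangle\ge T/2-Cm_1hX .$$
Because $\theta(t_i)=1$, the jumps of $f^0$ drop out. Using $m_1h\le m_2$, we get
$$\langle\tilde v-\phi,f^0\rangle=\langle\tilde u_2,\Delta z^0\rangle-\langle\theta\tilde u_1,z^0\rangle\le Cm_2/n .$$
Finally, by (12) and $m_2/n\ge cn^{2/7}$,
$$\langle\tilde v-\phi,e\rangle\le C\sqrt R\,\big(n^{1/7}+m_1/\sqrt h\big)\le Cn^{3/14}+Cm_1h/n\le Cm_2/n .$$
The three bounds give $X\le C/n+C(h/\rho)X$. Since $h/\rho\to0$, we conclude that $X\le C/n$. This proves (13).

*Step 3: there is no knot of order 2 within distance $2h$ of $t$.* By Lemma 2.1, $u_1$ changes sign or vanishes at a knot of order 2. By (10) and (12), $|u_1|\le C\eta m_1<m_1$ within distance $3h$ of such a knot. So
$$\text{knots of order 1 and knots of order 2 are more than } 3h\text{ apart.} \tag{14}$$
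Suppose there were no knot of order 1 within distance $h$ of $t$. Then (13) would give $e_{t+i}-e_{t-1-i}=-b_{k,1}+O(h/n)$ for $0\le i<h$. Hence $\|e\|_2^2\ge ch>R$, contradicting (8). So there is such a knot, and the claim follows from (14).

*Step 4: the kink is missed.* We choose an interval $G_+\subset(t,t+w]$ as follows.

- If $(t,t+w]$ contains a knot of order 2, let $j$ be the first one and take $G_+:=[j-h,j-1]$. By Step 3, this lies to the right of $t$.
- Otherwise, let $G_+$ be the interval given by Lemma 6.1 (b).

Choose $G_-\subset[t-w,t)$ symmetrically. By (14) or Lemma 6.1, $G_\pm$ contain no knots of order 1. By (12) or the choice of $g$,
$$|G_\pm|^{-3/2}\|e1_{G_\pm}\|_2\le C\sqrt\eta/n .$$

There is no knot of order 2 in $[\min G_-,\max G_+]$. By (13), there is therefore a number $\mu$ such that on this interval
$$z(j)-z^0(j)=\mu-b_{k,2}1\{j\ge t\}+O\big(w/(nL)\big).$$
On $G_\pm$ the left side equals $\Delta e(j)$. So on $G_-$ the vector $e$ is linear with slope $\mu$, and on $G_+$ it is linear with slope $\mu-b_{k,2}$, up to uniform errors $C|G_\pm|w/(nL)$. By (3) and (12),
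$$|b_{k,2}|\le|\mu|+|\mu-b_{k,2}|\le C\sqrt\eta/n+Cw/(nL)\le C\sqrt\eta/n .$$
But $nb_{k,2}\to a_{k,2}\ne0$. For $\eta$ small enough this is a contradiction. $\square$

### 6.3 Proof of Theorem 3.2 (ii)

Let $t=t_k$ be a break at which $(a_{k,l})_l$ is not compatible. Put
$$R:=n^{1/(8N)},\qquad w:=\lfloor n/R^3\rfloor,\qquad g:=\lfloor w/(C_1R)\rfloor .$$
We work on the event of Lemma 6.2 and the events of Lemma 6.1 for $[t-w,t)$ and $(t,t+w]$. Suppose (8) holds.

By (10) and (11), each $u_l$ varies by $o(m_l)$ on $W:=[t-w-1,t+w+1]$. If $[t-w,t+w]$ contains a knot of order $l$, then $u_l$ has a constant strict sign $\sigma_l$ on $W$, and all such knots have this sign. Otherwise put $\sigma_l:=0$. The two inequalities in Lemma 2.1 show that $\sigma$ is compatible.

Let $G_-$ and $G_+$ be the intervals without knots given by Lemma 6.1. On them $e$ coincides with polynomials $P_-$ and $P_+$ of degree less than $N$. By (3), for $0\le m<N$,
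$$|\Delta^mP_\pm(t)|\le Cg^{-m-1/2}R^{N-1-m}\le Cn^{-m-1/2}R^{4N-2}=o(n^{-m}). \tag{15}$$
Let $I$ be the interval between $G_-$ and $G_+$, and let $\pi_j^{(l)}$ be the polynomial that agrees with $\psi^{(l)}_j$ on $\{i\ge j\}$. Then
$$P_+-P_-=\sum_l\Big(\sum_{j\in I}\hat\beta_{l,j}\pi_j^{(l)}-b_{k,l}\pi_t^{(l)}\Big).$$
For $j\in I$, the value $\Delta^{m-1}\pi_j^{(l)}(t)$ is $0$ if $l<m$, is $1$ if $l=m$, and is $O(w^{l-m})$ if $l>m$. Put $\mu_l:=\sum_{j\in I}\hat\beta_{l,j}$. The terms of this sum have one sign, so (15) gives
$$|\mu_m-b_{k,m}|\le o(n^{-(m-1)})+C\sum_{l>m}w^{l-m}\big(|\mu_l|+|b_{k,l}|\big).$$
Since $w=o(n)$, downward induction on $m$ gives $n^{m-1}\mu_m=a_{k,m}+o(1)$, uniformly in $\lambda$. Hence $\sigma_m=\mathrm{sign}\,a_{k,m}$ whenever $a_{k,m}\ne0$. Then $(a_{k,l})_l$ is compatible, a contradiction. $\square$

## 7 Conclusion

In a proof, a mock variable costs one dimension. As an active variable it also needs its sign interpolated, and the interpolating vectors of the different orders are differences of one another. Under an $\ell_1$ penalty they must all be extreme at the same point. This is affordable exactly for the compatible patterns, and at a jump with a kink the best compromise gives $n^{-6/7}$. Under the grouped penalty only their joint norm must be extreme, which can be arranged at any discontinuity.

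We have not determined the exact exponent for incompatible signals in which no break has both a jump and a kink. The value $1/(8N)$ in Theorem 3.2 is not claimed to be sharp. Theorem 3.3 does not cover breaks at which $F$ is continuous.

## 8 Proof of Theorem 4.1

**Lemma 8.1** *For every interval $B$ there is a random vector $v^B\perp\mathcal P$, supported in $B$ and odd as a function of $\epsilon$, such that*
$$|S_lv^B|\le|B|^{l-1/2}1_B\quad(1\le l\le N),\qquad\mathbb E\|\epsilon1_B-v^B\|_2^2\le C,$$
*where $C$ depends only on $N$.*

**Proof of Lemma 8.1.** Call $I\subset B$ *good* if $|I|=1$ or $C_0[\epsilon]_I\le|B|^{1/2}$. Starting from $B$, bisect every interval that is not good, as evenly as possible, until all intervals are good. Let $v^B$ be the sum of $\epsilon1_I-\Pi_I\epsilon$ over the final intervals. Singletons contribute zero, so Lemma 4.1 gives the first bound. The partition is the same for $\epsilon$ and $-\epsilon$, so $v^B$ is odd.

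An interval at depth $d$ that is not a singleton has length at most $2^{1-d}|B|$. By Doob's inequality, $\mathbb P([\epsilon]_I>x)\le2\exp[-x^2/(8|I|)]$. So an interval at depth $d$ fails to be good with probability at most $2\exp[-c2^d]$. Every final interval other than $B$ has a parent that is not good, and $\mathbb E\|\Pi_I\epsilon\|_2^4\le3N^2$. By Cauchy–Schwarz,
$$\mathbb E\|\epsilon1_B-v^B\|_2^2\le N+\sum_{d\ge0}2^{d+1}\sqrt{6}\,N\exp[-c2^{d-1}]\le C .\qquad\square$$

**Proof of Theorem 4.1.** As in Oymak and Hassibi [2016], we compare the noise with a feasible dual vector. Let $v^*:=v+\sum_{B\in\mathcal B}v^B$. By admissibility and Lemma 8.1, $v^*\perp\mathcal P$ and $\|(S_lv^*(j)/\lambda_l)_l\|_{p^*}\le1$ for all $j$. Lemma 2.1 and the dual norm inequality give
$$\langle v^*,\hat f\rangle\le\mathrm{pen}(\hat\beta)=\langle\hat v,\hat f\rangle,\qquad\langle\hat v,f\rangle\le\mathrm{pen}(\beta).$$
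Since $\hat v=\epsilon-(\hat f-f^0)$, it follows that
$$\langle\hat f-f^0,\hat f-f\rangle\le\langle\epsilon-v^*,\hat f-f\rangle+\mathrm{pen}(\beta)-\langle v^*,f\rangle .$$
Twice the left side equals $\|\hat f-f^0\|_2^2+\|\hat f-f\|_2^2-\|f-f^0\|_2^2$. Therefore
$$\|\hat f-f^0\|_2^2\le\|f-f^0\|_2^2+\|\epsilon-v^*\|_2^2+2\big(\mathrm{pen}(\beta)-\langle v^*,f\rangle\big).$$
By Lemma 8.1, $\mathbb Ev^*=v$ and $\mathbb E\|\epsilon-v^*\|_2^2\le2\|v\|_2^2+C|\mathcal B|$. Taking expectations completes the proof. $\square$
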